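# Functional Versions with Constant Garbage per Write

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiversion systems built on purely functional data update it by path copying, so one write to a structure of size $n$ leaves $\Theta(\log n)$ tuples for the garbage collector. We ask how much of this garbage is necessary. For arrays, the answer depends on the number $s$ of overwritten values that a version may keep reachable. On the pure LISP machine with $\Theta(\log n)$-bit integers and opaque values, the optimal allocation per write is $\Theta(\log(2+n/(s+1)))$ tuples. Path copying is therefore optimal for $s=0$, while constant allocation is possible for $s=\Omega(n)$.

The upper bound is a randomized, fully persistent array that uses no mutation. Its answers and its allocation bound hold for all random choices. If the writes are independent of those choices, then with high probability reads take $O(\log n)$ time and writes take $O(\log^{1+\varepsilon}n)$ time. A single writer with private mutable memory needs only $O(\log n)$ time. We also obtain ordered maps with logarithmic searches and constant amortized allocation.

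## 1 Introduction

Suppose a transaction changes one cell of an $n$-cell array while other transactions are still reading the old contents. The two versions differ in a single value. If the array is a purely functional tree, however, the writer allocates a new root-to-leaf path, and a collector must eventually free the old one.

This cost runs through the transactional system of Ben-David, Blelloch, Sun and Wei [1]. In that system shared memory is immutable, so readers run their sequential code unchanged. The collector is precise, meaning that a tuple is freed by the time the last transaction whose version contains it completes, unless the current version still needs it. Collection takes time linear in the number of tuples freed. These guarantees are relative to the number of tuples that the writers create, and with path copying that is $\Theta(\log n)$ per write. Constant space per write is possible with mutable nodes [9], but [1] sets that technique aside, partly because it is unsafe under concurrency and does not address collection.

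We ask whether immutability itself forces the logarithm. It does not. The logarithm is the price of making an overwritten value unreachable *immediately*. Say that an array has *slack* $s$ if each version reaches at most $s$ values that it no longer contains, and put
$$G(n,s)=\log\Big(2+\frac{n}{s+1}\Big).$$
For every constant $\varepsilon>0$ and every $0\le s\le n$, we prove the following.

- There is a purely functional array with slack $s$ in which a write to any version allocates $O(G(n,s))$ tuples in the worst case, temporaries included. Reads allocate nothing and take $O(\log n)$ time. Writes take $O(\log^{1+\varepsilon}n)$ time.
- Every purely functional array of opaque values with slack $s$ allocates $\Omega(G(n,s))$ tuples per write, even with amortization, randomization and unlimited time.
- Writes take $O(\log n)$ time if one writer always updates the latest version and keeps $O(n)$ words of private mutable memory.
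- Ordered maps of capacity $n$ can be searched in $O(\log n)$ time with $O(1)$ amortized tuples per update and $O(n)$ tuples per version.

The constructions use arithmetic on $\Theta(\log n)$-bit integers. Their time bounds hold with high probability, for updates chosen independently of the random numbers. Their correctness and space bounds always hold. Table 1 summarizes the results.

| | Slack | Tuples per write | Read time | Write time | Theorem |
|---|---|---|---|---|---|
| Path copying | $0$ | $\Theta(\log n)$ | $O(\log n)$ | $O(\log n)$ | |
| Array | $s$ | $O(G(n,s))$ | $O(\log n)$ | $O(\log^{1+\varepsilon}n)$ | 4.1 |
| Array, dedicated writer | $s$ | $O(G(n,s))$ | $O(\log n)$ | $O(\log n)$ | 4.1 |
| Lower bound | $s$ | $\Omega(G(n,s))$ | any | any | 4.2 |
| Ordered map | $O(n)$ | $O(1)$ amortized | $O(\log n)$ | $O(\log^{1+\varepsilon}n)$ amortized | 5.1 |

*Table 1. The bounds and the theorems that state them. Dedicated writers are defined in Section 2.*

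We know of no earlier purely functional array with online writes, logarithmic reads and sublogarithmic allocation. In the system of [1] with a single writer, ours reduces the collector's work to $O(1)$ amortized time per write. It also makes the total size of the live versions optimal in the worst case, where path copying can lose a factor $\log P$ with $P$ processes.

The idea is to copy one path per $\log n$ writes, on a fixed schedule, and to represent each write by $O(1)$ bits in each node that it passes through. The compressed nodes build on external-memory hash tables [13, 6] and on Chazelle's range trees [5]. Section 6 says what is taken from each.

## 2 Preliminaries

***The machine.*** We use the pure LISP machine (PLM), as in [1]. It has a constant number of registers. One instruction allocates a tuple with at most $l$ fields, for a constant $l\ge2$, and another reads a field. Tuples cannot be modified. There is no separate stack, and we count every tuple allocated.

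A register or field holds nil, a pointer, a user value, or an integer of $\Theta(\log n)$ bits. User values are *opaque*: they can only be copied. Integer addition, subtraction, multiplication, division, comparison, shifts and bitwise operations take constant time.

A *word* is any string of $O(\log n)$ bits. A *node* is a group of $O(1)$ words, pointers and values, and it costs $O(1)$ tuples. The machine can draw a uniformly random integer below a given word in constant time. It is also given $O(1)$ words that depend only on $n$: a prime, some masks and a small table. Logarithms are binary, and $n$ is sufficiently large.

***Arrays.*** A *version* is a pointer to a root tuple. The operation `new` returns a version whose $n$ cells are nil. Given a version, `read(x)` returns the contents of cell $x$, and `write(x,v)` returns an updated version. Every version remains available for both operations. The *history* of a version is the sequence of writes leading to it from `new`. We regard the values stored by different writes as distinct.

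**Definition 2.1.** A value is *stale* in a version if it is reachable from the root but has been overwritten in the version's history. An implementation has *slack* $s$ if no version ever has more than $s$ stale values.

Since tuples have bounded size, some read of a full array must take $\Omega(\log n)$ time.

***Probability.*** Fix constants $0<\varepsilon\le 1$ and $c>0$, on which hidden constants may depend. A property of a version holds *with high probability* (w.h.p.) if, for each fixed history, it holds with probability at least $1-n^{-c}$. Thus writes are assumed not to depend on the structure's random numbers. Our bounds cover all reads of a version simultaneously, so reads may be chosen in any way.

***Dedicated writers.*** A *dedicated writer* applies each write to the result of the previous write. It may keep a private, mutable, random-access table of integers. The versions it produces are ordinary immutable data, and readers never use the table.

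***Bit strings.*** The operation *rank* counts the zeros or ones before a position, and *select* finds the $j$-th zero or one. We use a standard fact.

**Lemma 2.2.** A string of $O(\log n)$ bits can be encoded as a word, in $O(\log n)$ time and without allocation, so that rank and select take constant time.

*Proof.* Cut the string into chunks of $b=\Theta(\log\log n)$ bits, where $b-1$ bits suffice to hold its length. Store the prefix counts at chunk boundaries in $b$-bit fields. Rank finds its chunk by division, and select finds its chunk by the parallel comparison of Fredman and Willard [10]. A chunk consists of $O(1)$ pieces of $\frac12\log\log n$ bits. The table of answers for all such pieces fits in a word and is accessed by shifting. ∎

## 3 The Short Array Problem

A *short array* is an array whose histories contain at most $3n$ writes. Its slack is unrestricted. We implement it with constant allocation per write, and Section 4 derives general arrays from it.

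A simplified, wasteful algorithm shows the plan. Group the writes into *batches* of $B=\lceil\log n\rceil$, and keep a binary tree indexed by hash values of cells. Batch $t$ travels down the path spelled by the low-order bits of $t$. Along the way it drops the records that hash elsewhere and picks up waiting records that are headed its way. Only one path is copied per batch, which is $O(1)$ tree nodes per write. Unfortunately, each node on the path holds about $B$ records, so nothing has been saved.

We will replace these records by $O(1)$ bits each, so that they fit together in a word. This raises two difficulties. A read can no longer see which cells a node contains, and neither can the writer that has to move the records on.

### 3.1 The Data Structure

Let $D$ be the least integer with $2^D\ge 3n/B$. Let $K=CB$ for a large integer constant $C$, and let $p$ be a prime between $2^{12K}$ and $2^{12K+1}$. Choose independent random polynomials $h_1,h_2,h_3$ of degree at most $K$ over $\mathbb Z_p$. They are $(K+1)$-wise independent, and are evaluated from coefficient lists in $O(\log n)$ time. A cell $x$ has
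$$\textit{route } a(x)=h_1(x)\bmod 2^D,\qquad \textit{lane } \lambda(x)=h_2(x)\bmod B,\qquad \textit{signature } \sigma(x)=h_3(x).$$
A *seed* is a random polynomial $\varphi$ of degree at most two over $\mathbb Z_p$. The *fingerprint* of $x$ under $\varphi$ is $\varphi(\sigma(x))\bmod 32$.

Batches are numbered from 1. Within a batch we keep only the last write to each cell, and store it in a node called a *record*.

***Summaries.*** For $0\le d\le D$, the *window* of $(t,d)$ consists of the batches numbered in $(t-2^d,t]$. Let $X(t,d)$ be the set of cells $x$ that have a record in this window and satisfy $a(x)\equiv t\pmod{2^d}$.

The *summary* $S(t,d)$, of *level* $d$, has two entries for each $x\in X(t,d)$:

- The *last entry* stands for the newest record of $x$ in the window. It is in lane $\lambda(x)$.
- The *first entry* stands for the oldest record of $x$ in the window. It is in an extra lane $B$, which reads ignore.

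Entries are ordered by lane. For $t\le0$ the summary is empty and is represented by nil.

For $d\ge1$, the summary has a *young child* $Y=S(t,d-1)$ and an *old child* $Z=S(t-2^{d-1},d-1)$. Its entries are those of its children, with two kinds removed:

1. entries whose route differs from $t$ in bit $d-1$, where bit 0 is the lowest;
2. for each remaining cell that occurs in both children, its first entry in $Y$ and its last entry in $Z$.

Within a lane, entries from $Z$ precede those from $Y$, and each child's order is preserved.

Such a summary is stored as a node containing pointers to its children, a seed, and these bit strings:

- the lane sizes, in unary;
- each entry's fingerprint under the seed;
- for each entry, which child it came from;
- for each child, which of its entries were kept.

We will build summaries only while $|X(t,d)|\le K$, so these strings are words. One rank and one select map the position of an entry to its position in the child it came from.

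The summary $S(t,0)$ is stored as a balanced binary tree with one leaf per entry, ties within a lane being broken by order in the batch. Leaves point to records, and the root stores the lane sizes. Every node of this tree stores its number of entries, a fresh seed, and the fingerprints of the entries below it.

We call these tree nodes, and the summaries of positive level, *stations*. An entry at level $d$ has a *trail* of $d+O(\log B)$ stations that ends at its record. Each step along a trail takes constant time.

***The directory.*** The directory is a binary tree with *positions* $(d,r)$, for $0\le d\le D$ and $0\le r<2^d$. The children of $(d,r)$ are $(d+1,r)$ and $(d+1,r+2^d)$.

After $T$ batches, position $(d,r)$ points to $S(t,d)$, where $t$ is the largest integer at most $T$ with $t\equiv r\pmod{2^d}$. For $d\ge1$ it also holds the seed reserved for its next summary, $S(t+2^d,d)$.

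Initially all positions on a level share one node, and hence one seed. The empty directory therefore has $D+1$ nodes. Batch $t$ changes only the positions $(d,t\bmod 2^d)$, which form a path.

### 3.2 The Algorithm

***Lookup.*** Given a cell $x$, let $t_d$ be the largest integer at most $T$ with $t_d\equiv a(x)\pmod{2^d}$, and put $t_{D+1}=t_D-2^D$. These numbers are computed as they are needed.

```
lookup(x):
  for d = 0..D:                  // walk to position (d, a(x) mod 2^d)
    if t[d+1] < t[d]:            // probe S(t[d], d)
      for each entry i in lane λ(x) of S(t[d], d):
        follow the trail of i, abandoning it at the first station
          where its fingerprint differs from that of x
        if a record for cell x is reached:
          return the record and its address (d, i)
  return none
```

The entries examined are *candidates*. A candidate is *false* if its cell is not $x$. Each fingerprint comparison is a *test*.

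***Notes.*** To build a summary, the writer needs a few facts about each entry. These can be computed when the record is created, because the schedule of paths is fixed.

Consider a record for $x$ in batch $t$. At level $d$ its entries can appear only in $S(u_d,d)$, where $u_d$ is the least integer at least $t$ with $u_d\equiv a(x)\pmod{2^d}$. The seed of that summary is already at position $(d,a(x)\bmod 2^d)$ after batch $t-1$. The record stores a one-word *note* with two parts:

- For $1\le d\le D$, *symbol* $d$ consists of bit $d-1$ of $a(x)$ and the fingerprint of $x$ under the seed of $S(u_d,d)$.
- The *link* is the address returned by `lookup(x)` after batch $t-1$, or blank if there is none. It has $O(\log\log n)$ bits.

Symbols decide removals of the first kind and supply the new fingerprints. Links decide removals of the second kind (Lemma A.2).

***Excerpts.*** Following every trail to its note would cost $O(\log^2n)$ time per write. We shorten the walks by keeping partial copies of the notes.

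Let $g=\lceil B^\varepsilon\rceil$, and for $d\ge1$ let $e(d)$ be the largest power of $g$ that divides $d$. If $e(d)>1$, a level-$d$ summary also points to a list of words that holds an *excerpt* for each entry, packed in entry order. The excerpt consists of the link and symbols $d+1,\dots,d+e(d)$. Symbols beyond $D$ are blank.

Let $d^*$ be the largest multiple of $g\cdot e(d)$ below $d$. To build level $d$, the writer uses the excerpts at level $d^*$, or the records themselves if $d^*=0$.

***Flush.*** Batch $t$ is added as follows.

1. Remove repeated cells. Create the records, each with its lane, signature and note. Build $S(t,0)$.
2. For $d=1,\dots,D$, build $S(t,d)$. Its young child has just been built, and its old child is at position $(d-1,t\bmod 2^{d-1})$ of the old directory. Obtain each child entry's link and required symbols by following its trail to level $d^*$. If $|X(t,d)|>K$, give up.
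3. Copy the directory path, installing the new summaries and fresh reserved seeds.

***Read and write.*** A version consists of a directory, a list $Q_1$ of writes being flushed, a list $Q_2$ of later writes, the length of $Q_2$, and a suspended *job*. The first job draws the hash functions and builds the empty directory. Every later job is a flush. A suspended job is a node containing its registers and program counter, so it can be resumed from the same version any number of times.

Let $\alpha=O(\log n)$ and $\tau=O(\log^{2+\varepsilon}n)$ be the allocation and time budgets of a job, fixed in Appendix A.4. A write adds itself to $Q_2$ and runs one *slice* of the job. The slice ends when the job stops, after $\lceil3\alpha/B\rceil$ allocations, or after $\lceil3\tau/B\rceil$ instructions, whichever comes first.

When $Q_2$ reaches length $B$, the job has normally finished. Its result becomes the directory, $Q_2$ replaces $Q_1$ and is reset to empty, and the next flush starts. If the job is unfinished or has given up, the version is *stuck*, and all further writes in that history simply extend $Q_2$.

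A read scans $Q_2$ and then $Q_1$, newest first. If it does not find the cell, it calls `lookup` on the directory, if there is one.

**Theorem 3.1 (Correctness).** For all random choices, this algorithm implements a short array, and reads allocate nothing.

**Theorem 3.2 (Write bounds).** For all random choices, `new` and `write` allocate $O(1)$ tuples and take $O(\log^{1+\varepsilon}n)$ time.

**Theorem 3.3 (Read bound).** W.h.p., every read of a version takes $O(\log n)$ time.

**Theorem 3.4 (Dedicated writer).** For a dedicated writer with $O(n)$ private words, Theorems 3.1–3.3 hold with write time $O(\log n)$.

The proofs are in Appendix A. Informally, a probed lane contains $O(1)$ false candidates on average, and each test eliminates a false candidate with constant probability. Separate seeds matter because a frequently written cell can occur in many probed summaries. Its fingerprints must not collide with those of $x$ in all of them at once.

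## 4 Garbage and Slack

We now allow histories of any length and control the slack.

**Theorem 4.1 (Upper bound).** For each $0\le s\le n$ there is a randomized PLM array with slack $s$ such that, for all random choices:

- reads are correct and allocate nothing;
- a write to any version allocates $O(G(n,s))$ tuples;
- each version reaches $O(n)$ tuples.

W.h.p., every read of a version takes $O(\log n)$ time and every write to it takes $O(\log^{1+\varepsilon}n)$ time. For a dedicated writer with $O(n)$ private words, the write time is $O(\log n)$ w.h.p.

The construction replaces the top $\log s$ levels of a path-copied tree by a short array, which is rebuilt in the background. The remaining levels cannot be avoided.

**Theorem 4.2 (Lower bound).** Consider any always-correct, possibly randomized PLM array of opaque values with slack $s\le n$. For every $N\ge2n$, some history of $N$ writes allocates $\Omega(N\cdot G(n,s))$ tuples in expectation. This also holds for a dedicated writer.

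The reason is that a value becomes unreachable only when every tuple leading to it does. After $2(s+1)$ random cells are overwritten, at least half of their old values must be gone, and the paths to these values overlap little. Appendix B proves both theorems.

## 5 Implementing Transactions

### 5.1 Ordered Maps

An ordered map stores at most $n$ keys with values, and keys can only be copied and compared. An *update* inserts a key, deletes a key or changes a value.

**Theorem 5.1 (Ordered maps).** There is an always-correct randomized PLM ordered map of capacity $n$ with the following properties.

- Each version reaches $O(n)$ tuples, and queries allocate nothing.
- Any $u$ successive updates allocate $O(u)$ tuples if they start from the empty map, and $O(u+n)$ tuples if they start from any version. No single update allocates more than $O(\log n)$.
- W.h.p., all search, predecessor and successor queries on a version take $O(\log n)$ time. Reporting the $k$ keys of a range, in no particular order, takes $O(k+\log n)$ time.
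- W.h.p., an update takes $O(\log^{1+\varepsilon}n)$ time, or $O(\log n)$ for a dedicated writer with $O(n)$ private words. This excludes rebalancing, which takes $O(\log n)$ amortized time along every history.

We keep the keys in buckets of size $\Theta(\log n)$ and store the buckets in our array. The search tree above them then rarely changes. Appendix C gives the proof.

### 5.2 Collection Time and Memory

We use two results of [1]. A call to its collector that frees $S$ tuples takes $O(S+1)$ time (Theorem 4.2 there). Its collection is also precise (Theorem 5.3 there): a tuple of a committed version remains allocated only while it is reachable from the current version or from the version of a live transaction.

**Corollary 5.2.** Run the system of [1] with a single writer, on the array of Theorem 4.1 with $s=\Theta(n)$ or on the map of Theorem 5.1, starting from the empty structure.

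1. Allocation, reference counting and collection take $O(1)$ amortized time per update, plus $O(1)$ per transaction.
2. Let $v_0,\dots,v_k$ be the versions of the live transactions together with the current version, in commit order. If $u_i$ updates separate $v_{i-1}$ from $v_i$, the number of tuples of committed versions still allocated is
$$O\Big(n+\sum_{i=1}^k\min(u_i,n)\Big).$$

*Proof.* The writer chains the tuples it allocates on a list and collects that list after committing. This frees those that did not end up in the new version. Each tuple is allocated once, is freed at most once, and has $O(1)$ pointers, which proves (1).

For (2), cut the sequence of versions wherever $u_i\ge n$. Within a piece, every reachable tuple belongs to the piece's first version or was allocated by the piece's updates. A piece therefore accounts for $O(n+\sum u_i)$ tuples, with the sum taken over its own gaps. The term $n$ of every piece but the first is charged to the preceding cut. ∎

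For arrays, the second bound is optimal for every choice of the $u_i$, since the versions can contain $n+\sum_i\min(u_i,n)$ distinct values. For comparison, take $P\le n$ versions, each differing from the last in $n/P$ evenly spaced cells. Path copying in a complete binary tree needs $\Theta(n\log P)$ tuples for them, and our array needs $O(n)$.

### 5.3 Discussion

Slack has a real cost. If values are large objects, keeping them reachable delays their collection, even under a precise collector. Theorem 4.2 shows that this delay is necessary for any asymptotic saving in garbage. A vanishing fraction of stale values already saves a great deal: $s=n/\log n$ gives $O(\log\log n)$ tuples per write.

Our results are asymptotic, and we have not implemented the structures. The map does not provide the joins or range sums used in the experiments of [1]. We leave open whether constant allocation and logarithmic reads can be achieved deterministically with polylogarithmic write time, and whether the factor $\log^\varepsilon n$ can be removed without private memory.

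## 6 Related Work

Path copying is the standard method for functional arrays and maps [15]. PaC-trees [7] reduce space by blocking the leaves, but still copy a path per update. Li and Duck [14] point out that the logarithmic allocation can dominate the running time of persistent containers.

With mutation, constant space per change is classical. Driscoll, Sarnak, Sleator and Tarjan [9] achieve it for linked structures of bounded in-degree, and Dietz [8] achieves it for arrays on a RAM. Later work on multiversion garbage collection [2] also relies on mutable version lists. The closest functional result we know is that of Brodal, Rysgaard, Schou and Svenning [3], who adapt node copying to obtain partially persistent trees in linear space. Their construction is offline: the updates precede the queries to old versions. A transactional system must publish each version before it sees the next update.

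The closest techniques come from external-memory hashing. Iacono and Pătraşcu [13] index a log of records by short pieces of hash values. The bundle-of-trees table of Conway, Farach-Colton and Shilane [6] routes a query through a tree over the log, tracks candidates by their order, and rejects them with a check character at each level. It also delivers future hash characters on a ruler-function schedule. Our trails, tests and excerpts follow these ideas. Both tables use mutable random-access memory and a cache, and their amortized insertion bounds include a term equivalent to $\log\log n$ words per key. What we add is constant worst-case allocation on every version, using only immutable tuples and $O(1)$ registers, together with the tight dependence on slack.

Recovering an element by tracing it through bit strings, with shortcuts that cost a factor $\log^\varepsilon n$, goes back to Chazelle [5] and to the ball-inheritance structure of Chan, Larsen and Pătraşcu [4]. Our schedule of paths is the eviction order that Gentry et al. [11] introduced for oblivious RAM. Running a rebuild in slices is a standard method [12, 16].

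## Appendix A: Short Array Proofs

### A.1 Proof of Correctness

**Lemma A.1.** On a correctly built directory, `lookup(x)` returns the newest record of $x$, if there is one. The windows of the probed summaries are disjoint.

*Proof.* We have $t_0=T$ and $t_{d+1}\in\{t_d,\,t_d-2^d\}$. Also $t_{D+1}\le T-2^D\le0$, because there are at most $3n/B$ batches. The probed windows are exactly the nonempty intervals $(t_{d+1},t_d]$. They are therefore disjoint, cover all batches, and are visited from newest to oldest.

If $x$ has a record in a probed window, then $x\in X(t_d,d)$, since $a(x)\equiv t_d\pmod{2^d}$. Its last entry is a candidate and passes every test. False candidates are rejected by a test or by the final comparison of cells. ∎

**Lemma A.2.** Let $Y$ and $Z$ be the young and old children of $S(t,d)$. Let $\rho$ be the record of a first entry of $Y$, for a cell $x$ with $a(x)\equiv t\pmod{2^d}$. Then $x$ occurs in $Z$ if and only if the link of $\rho$ has the form $(d-1,i)$. In that case, entry $i$ of $Z$ is the last entry of $x$.

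*Proof.* The link was computed after $T$ batches, for some $T$ with $t-2^{d-1}\le T<t$. In that lookup, $t_{d-1}=t-2^{d-1}$ and $t_d=t-2^d$. So level $d-1$ was one of the levels to be probed, and its summary was $Z$. A link $(d-1,i)$ thus identifies the last entry of $x$ in $Z$.

Conversely, suppose $x$ occurs in $Z$. Since $\rho$ is the oldest record of $x$ in the window of $Y$, the newest earlier record of $x$ is in the window of $Z$. By Lemma A.1 the lookup found it there. ∎

**Lemma A.3.** The excerpts or records at level $d^*$ contain everything needed to build level $d$.

*Proof.* We need at most the link and symbols $d,\dots,d+e(d)$ of each child entry. Records contain all of these, so assume $d^*>0$.

Since $g\,e(d)$ does not divide $d$, we have $d^*<d<d^*+g\,e(d)$. All three numbers are multiples of $e(d)$, and $e(d^*)\ge g\,e(d)$. Hence
$$d^*+1\le d\qquad\text{and}\qquad d+e(d)\le d^*+g\,e(d)\le d^*+e(d^*).$$
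Finally, a trail from level $d-1$ visits every lower level, including $d^*$. ∎

*Proof of Theorem 3.1.* By induction on $t$ and $d$, Lemmas A.1–A.3 show that a flush that finishes makes exactly the two prescribed kinds of removal and stores the right fingerprints and excerpts. In every version, stuck or not, $Q_2$, $Q_1$ and the directory represent the whole history from newest to oldest. Reads are therefore correct. A read only scans lists, walks one directory path and follows one trail at a time, all of which needs $O(1)$ registers. ∎

### A.2 The Cost of a Flush

**Lemma A.4.** A flush allocates $O(\log n)$ tuples. It takes $O(\log^{2+\varepsilon}n)$ time in addition to at most $B$ lookups.

*Proof.* In step 1, repeated scans remove duplicates and sort the entries by lane, using $O(B^2)$ time and $O(B)$ tuples. Apart from its lookup, each record takes $O(\log n)$ time. The level-0 tree is built by repeatedly pairing neighbors in a list. This creates $O(B)$ nodes and list cells, and one scan of the entries computes the fingerprints for a node. So step 1 takes $O(B^2)$ time and $O(B)$ tuples. Step 3 takes $O(D)$ time and tuples, including a list that remembers the path.

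For step 2, note that $e(d)$ takes at most $1+\log_gD=O(1)$ values, and that the value $g^i$ occurs at most $D/g^i$ times. Therefore
$$\sum_{d=1}^D e(d)=O(\log n).\tag{1}$$

The children of a summary have at most $4K$ entries together. One pass over the first entries of $Y$ marks the removals of the second kind in bit masks. A second pass, lane by lane, produces the new strings. The masks and strings stay in registers until the node is allocated. Excerpts are appended to a one-word buffer, which is moved to a list whenever it fills. If $e(d)>1$, an excerpt has $O(e(d)+\log\log n)=O(e(d))$ bits. Level $d$ thus allocates $O(e(d))$ tuples, and (1) bounds the total.

Put $e(0)=0$. For one entry at level $d$, the walk along its trail takes $O(g\,e(d)+\log B)$ time, and finding its excerpt in the list takes $O(e(d^*))$ time. For each possible value of $e(d)$, at most $g$ levels share the same $d^*$. Thus (1) gives $\sum_d e(d^*)=O(g\log n)$. Since $\log B=O(g)$, the total time is $O(Kg\log n)=O(\log^{2+\varepsilon}n)$. ∎

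### A.3 Proof of the Probability Bounds

Fix a history. In this subsection, consider all its summaries as defined in Section 3.1, whether or not the algorithm would give up before building them.

**Lemma A.5.** If $C$ is large enough, then with probability at least $1-n^{-c}$:

1. $|X(t,d)|<K$ for all $t$ and $d$;
2. for all $T$ and $x$, `lookup(x)` after $T$ batches has fewer than $K$ false candidates;
3. in each such lookup, the false candidates pass fewer than $K$ tests in total.

*Proof.* There are $O(n^2)$ pairs $(t,d)$ and $(T,x)$. It suffices to show that each fails with probability $2^{-\Omega(K)}$, with an absolute constant in the exponent. We may assume that lookups continue after finding $x$, since this only increases the counts. For $q\le p$, a uniform element of $\mathbb Z_p$ has any given residue modulo $q$ with probability at most $2/q$.

*Part 1.* A level-$d$ window contains at most $B2^d$ cells. Thus, for $C\ge12$,
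$$\Pr\big[|X(t,d)|\ge K\big]\le\binom{B2^d}{K}\big(2^{1-d}\big)^K\le(6B/K)^K\le2^{-K}.$$

*Part 2.* Condition on $h_1(x)$ and $h_2(x)$. This fixes the probed windows and leaves the hashes of other cells $K$-wise independent.

For each cell $y\ne x$ with a record in a probed window, let $\delta(y)$ be the least level of such a window, and put $\mu_y=8\cdot2^{-\delta(y)}/B$. At most $B2^d$ cells have $\delta(y)=d$, so $\sum_y\mu_y\le8(D+1)$.

Let $N_y$ be the number of candidates for cell $y$. There is at most one per level. So for $j\ge1$, the event $N_y\ge j$ requires $\delta(y)+j-1\le D$ and
$$\lambda(y)=\lambda(x),\qquad a(y)\equiv a(x)\pmod{2^{\delta(y)+j-1}}.$$
This has probability at most $\mu_y2^{-j}$.

If $\sum_yN_y\ge K$, there are integers $0\le j_y\le N_y$ with sum $K$. At most $K$ of them are positive, so the corresponding events are independent. A union bound over the vectors $(j_y)$ bounds the probability by the coefficient of $z^K$ in
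$$F(z)=\prod_y\Big(1+\mu_y\sum_{j\ge1}(z/2)^j\Big).$$
This coefficient is at most
$$(2/3)^KF(3/2)=(2/3)^K\prod_y(1+3\mu_y)\le(2/3)^K\exp\big(24(D+1)\big),$$
which is $2^{-\Omega(K)}$ for large $C$.

*Part 3.* Condition on $h_1$ and $h_2$, and suppose there are fewer than $K$ false candidates. The candidates and their trails are now fixed, because neither depends on signatures or seeds.

Distinct stations on these trails have independent seeds. Indeed, a seed is shared only by the first summaries at *different* positions of one level, whereas all summaries on these trails belong to positions on the directory path of $x$.

If at least $K$ tests are passed, there are integers $\ell_i\ge0$ with sum $K$ such that the $i$-th false candidate passes its first $\ell_i$ tests. There are at most $4^K$ such vectors. Fix one, and let $k_y$ be the sum of the $\ell_i$ over the candidates for cell $y$. These $k_y$ tests are at distinct stations, since candidates for the same cell come from disjoint windows. We consider only the cells with $k_y\ge1$, of which there are at most $K$.

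Condition also on $\sigma(x)$, and on $\varphi(\sigma(x))$ for every seed $\varphi$. Let $q_y$ be the fraction of signatures $z\in\mathbb Z_p$ that would pass the tests at all $k_y$ stations. It is a function of the seeds.

Seeds are 3-wise independent hash functions. Hence, for $z\ne\sigma(x)$, the events that $z$ passes are pairwise independent, and each has probability at most $16^{-k_y}$. It follows that
$$\mathbb E[q_y]\le16^{-k_y}+1/p\qquad\text{and}\qquad \operatorname{Var}(q_y)\le1/p.$$
Since $16^{-k_y}-1/p\ge16^{-K}/2$, Chebyshev's inequality gives
$$\Pr\big[q_y>2\cdot16^{-k_y}\big]\le4\cdot256^K/p.$$

Now fix seeds for which $q_y\le2\cdot16^{-k_y}\le 8^{-k_y}$ for every $y$ under consideration. The signatures $\sigma(y)$ are still uniform and independent. All the specified tests are therefore passed with probability $\prod_yq_y\le8^{-K}$.

As $p>2^{12K}$, the total failure probability is at most
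$$4^K\big(8^{-K}+4K\cdot256^K/p\big)\le2^{-K}+4K\cdot2^{-2K}\le2^{1-K}.\qquad∎$$

### A.4 Proof of Time and Allocation Bounds

Call the event of Lemma A.5 *good*. In the good event every lookup takes $O(\log n)$ time: this covers hashing, the directory path, the true candidate's trail, and $O(K)$ steps for false candidates. The first job takes $O(\log n)$ time and tuples. By Lemma A.4 we can therefore choose $\alpha=O(\log n)$ and $\tau=O(\log^{2+\varepsilon}n)$ so that, in the good event, every job succeeds within $\alpha$ allocations and $\tau$ instructions.

*Proof of Theorem 3.2.* The limits on a slice are enforced whatever the random choices are. Counting instructions costs a constant factor. Extending $Q_2$, saving the job and creating a root take $O(1)$ time and tuples, and so does `new`. ∎

*Proof of Theorem 3.3.* Suppose a job is still running after $B$ slices. Then at least $B/2$ of them ended at the allocation limit, or at least $B/2$ ended at the instruction limit. The job has thus exceeded $\alpha$ allocations or $\tau$ instructions, which is impossible in the good event. So in that event no version in the history is stuck, both lists have length at most $B$, and reads take $O(\log n)$ time. ∎

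*Proof of Theorem 3.4.* For each directory position, the writer's table holds the complete notes of the entries of its summary. This takes $O(2^DK)=O(n)$ words. The table needs no initialization, because empty summaries have no entries.

When the writer builds $S(t,d)$, it has just computed the notes of the young child, and those of the old child are in the table. It merges them in $O(K)$ time and then overwrites the old child's notes with the young child's. Excerpts are not needed. In the good event a flush now takes $O(\log^2n)$ time, so the same proofs apply with $\tau=O(\log^2n)$. ∎

## Appendix B: Proofs for Garbage and Slack

### B.1 Proof of Theorem 4.1

If $s\le1$, use path copying. Otherwise let $m=\lfloor s/2\rfloor$, and divide the cells into $m$ blocks of size at most $\lceil n/m\rceil$. Store each block as a binary trie on offsets within the block, with nil for untouched subtrees. Path copying updates a block with $O(G(n,s))$ tuples.

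A version is a triple $(A,A',j)$, where $A$ and $A'$ are short arrays and $0\le j<m$. The invariant is that $A$ holds the current root of every block, and $A'$ holds the current root of every block numbered below $j$. Initially both are new and $j=0$.

A read obtains its block's root from $A$ and searches the trie. A write to a cell in block $b$ proceeds as follows.

1. Read the roots of blocks $b$ and $j$ from $A$.
2. Write the root of block $j$ to cell $j$ of $A'$.
3. Update block $b$ by path copying, and write its new root to cell $b$ of both $A$ and $A'$.
4. Increment $j$. If it reaches $m$, replace the triple by $(A',\texttt{new},0)$.

These steps preserve the invariant. Each short array receives at most $2m$ writes as $A'$ and $m$ writes as $A$, which is at most $3n$ in total. The cells written are determined by the history, and the short array's time bounds do not depend on the values stored. Theorems 3.1–3.4 therefore give correctness and the bounds on time and allocation. A dedicated writer keeps one table for each of the two short arrays.

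Both short arrays were created within the last $2m$ writes, and each block root was current when it was stored in them. So every reachable value has been in the array at some time during those writes. A stale value was therefore overwritten by one of them, and there are at most $2m\le s$ stale values.

Similarly, every reachable tuple either belonged to a current block trie when $A$ was created or has been allocated since. There are $O(n+m\,G(n,s))=O(n)$ such tuples. ∎

### B.2 Proof of Theorem 4.2

Put $k=s+1$ and $r=n/k$. Values are opaque, so each current value must be stored in a tuple reachable from the root. In particular every write allocates a tuple, which proves the theorem when $r<256$. Assume from now on that $r\ge256$.

A write can obtain pointers only from its input version and from its own allocations. This is also true of a dedicated writer, whose table contains no pointers. Hence a tuple that is *lost*, meaning that it ceases to be reachable from the latest version, never becomes reachable again.

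We use a random history. First write every cell once. Then perform $\lfloor(N-n)/(2k)\rfloor\ge N/(8k)$ rounds, each of which overwrites an independent, uniformly random set $W$ of $2k$ cells. Any remaining writes are arbitrary.

Condition on everything that precedes a round. Fix a directed spanning tree of the tuples reachable from the root. For each cell, fix a reachable tuple that holds its value, and call it the cell's *home*. A *top* is a subtree of the spanning tree that contains the root.

After the round, at most $s$ of the $2k$ overwritten values remain reachable, so at least $k$ do not. Since tuples are immutable, every tuple on a tree path to the home of one of these values has been lost. Thus, whatever the algorithm does, it loses a top that contains the homes of at least $k$ cells of $W$.

We show that this top is probably large. Let $z=\lfloor k\log r/(4l)\rfloor$. A top is determined by listing its tuples in preorder and giving $l$ bits for each, which say which children are included. This code is prefix-free, so there are at most $2^{lz}$ tops with at most $z$ tuples. Each of them contains the homes of at most $lz$ cells. The probability that any of them contains the homes of $k$ cells of $W$ is at most
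$$2^{lz}\binom{2k}{k}\Big(\frac{lz}{n}\Big)^k\le\Big(r^{1/4}\cdot4\cdot\frac{\log r}{4r}\Big)^k=\big(r^{-3/4}\log r\big)^k\le\frac18 .$$

With probability at least $7/8$, the round therefore loses a top of more than $k\log r/(4l)$ tuples. Each of these tuples leads to a written value, so it was allocated by a write. No tuple is lost twice. Summing over the rounds gives expected allocation $\Omega(N\log r)=\Omega(N\cdot G(n,s))$. By averaging, some fixed history has at least this expected allocation. ∎

## Appendix C: Proof for Ordered Maps

We prove Theorem 5.1. Partition the key space into intervals, with one *bucket* for each. A bucket consists of a list of key–value pairs, a bit mask marking the pairs that are current, and a count of the updates it has received.

Buckets are stored as the values of an array from Theorem 4.1, with $n'=\lceil n/B\rceil+O(1)$ cells, slack $n'$ and failure exponent $2c$. A path-copied balanced search tree maps each interval's lower boundary to its cell. Unused cells are tracked by a counter and a free list. The cells written are a deterministic function of the map's history, so the array's probability bounds apply.

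***Updates.*** An update finds its bucket and scans the list. It clears the bit of the key's current pair, if there is one, and adds a new pair unless it is a deletion. It then increments the count and writes the bucket back. This takes $O(\log n)$ time and $O(1)$ tuples, plus one array read and one array write.

***Rebalancing.*** When a bucket's count reaches $B$, take that bucket and an adjacent one, if there is any. Suppose they contain $k$ current keys. Replace them by $\max(1,\lfloor k/(2B)\rfloor)$ buckets of nearly equal size, with counts zero and no obsolete pairs.

By induction, every bucket is created with at most $4B$ keys, and with at least $2B$ unless it is the only bucket. Indeed, if there are several buckets, each still has at least $B$ current keys. Two of them therefore have $k\ge2B$, and the new sizes lie between $2B$ and $4B$. It follows that lists have length at most $5B$, that masks are words, and that there are at most $\max(1,n/B)$ buckets.

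The new lists are produced in key order by repeated scans, in $O(B^2)$ time and with $O(B)$ tuples. Rebalancing also makes $O(1)$ array operations and $O(1)$ tree updates. The array operations are included in the time bound of the update that triggers them. The rest costs $O(\log^2n)$ time and $O(\log n)$ tuples.

Each rebalancing lowers the sum of the counts by at least $B$, and each update raises it by one. That sum is zero in the empty map and $O(n)$ in every version. This proves the bounds on updates.

***Queries.*** Finding and scanning a bucket takes $O(\log n)$ time w.h.p. and allocates nothing. A search examines one bucket. A predecessor or successor query examines at most two, because no bucket is empty unless it is the only one. A range query finds successive buckets by searching the tree. Every bucket it examines, except possibly the first and last, contributes at least $B$ keys to the output, which pays for that bucket.

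***Space.*** The array reaches at most $n'$ current and $n'$ stale buckets, each of $O(B)$ tuples. The array itself, the search tree and the free list have $O(n')$ tuples. Each version therefore reaches $O(n)$ tuples. ∎
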